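\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}

\title{Randomly Projected Gradient Descent on Riemannian Manifolds:\\
A Short Proof of Almost Sure Convergence to a Local Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
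We give a short proof of the theorem of Malvetti, Arenz, Dirr and
Schulte-Herbr\"uggen that randomly projected gradient descent on a Morse--Bott
function converges almost surely to a single local minimum. The proof consists
of two one-step drift inequalities. The first bounds the expected time to pass a
saddle point, and the second bounds the expected length of the trajectory. For
uniformly distributed directions we obtain the theorem exactly as stated. For
discrete directions we show that the original statement is false, and the same
proof gives a corrected one: the directions must not lie in a union of two
hyperplanes, and the bound on the step size must be strict. Neither condition
can be dropped. As an application, unitary $4$-designs guarantee convergence in
ground-state optimization, whereas $3$-designs need not.
\end{abstract}

\section{Introduction}\label{sec:intro}

The convergence theory of gradient methods has two classical parts. One is to
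show that the iterates have a limit. Here the standard tool is the length
estimate of \citet{Loja84}, which was extended by \citet{Kurdyka98} and adapted
to discrete descent methods by \citet{AMA05}. For randomized versions, see
\citet{Fest23} and \citet{Yang26}. The other part is to show that the limit is
not a saddle point. For deterministic methods, invariant manifolds give this for
almost every initial point \citep{Lee19}. For stochastic approximation,
\citet{Pemantle90} showed that persistent noise suffices, and \citet{Hsieh23}
treat the Riemannian case.

Motivated by quantum computing, \citet{Magann23} proposed to project the
gradient onto a random direction in every step. The resulting noise vanishes at
critical points, so results that require persistent noise do not apply. The same
difficulty arises for randomized coordinate descent. There, \citet{CLL23} use
random step sizes and a hypothesis on Oseledets subspaces, while \citet{CLL25}
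use random center-stable manifolds to treat non-degenerate saddles and almost
every initial point. The Lyapunov--Perron approach of \citet{Qiu26} also allows
vanishing noise, but assumes a random initial point and step sizes tending to
zero.

The main theorem of \citet[Thm.~3.17]{MADS} concerns a constant step size and
\emph{every} non-critical initial point. It asserts that, for a Morse--Bott cost
function, the randomly projected descent converges almost surely to a local
minimum. Their proof first establishes convergence to the critical set. It then
follows an angle over many steps in a quadratic model of a saddle, and transfers
the result to the manifold by perturbation and covering arguments. A law of large
numbers finally gives exponential decay near the minima.

In this paper we keep their idea of following a scale-invariant quantity until
the cost drops below the level of the saddle, but we change the quantity. We take
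the square of one component of the gradient and divide it by the height above the
saddle. The numerator grows in expectation, and the denominator never grows. Thus
it suffices to examine a \emph{single step}, directly on the manifold. A second
one-step estimate, of \L{}ojasiewicz type, replaces both the first and the last
part of the original proof. Apart from elementary calculus and probability, only
the Morse--Bott Lemma is used.

\subsubsection*{Structure and Main Results}

Sec.~\ref{sec:basics} collects the geometric facts we need. In
Sec.~\ref{sec:alg} we prove that the algorithm
\emph{(i) passes each saddle point in bounded expected time}
(Prop.~\ref{prop:escape}) and
\emph{(ii) has a trajectory of finite expected length}
(Prop.~\ref{prop:length}). Together these give the main result,
Thm.~\ref{thm:main}.

The theorem of \citet{MADS} is stated for both uniform and discrete random
directions. We prove the uniform case with unchanged hypotheses. In the discrete
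case our hypotheses are stronger, because \emph{the original statement fails},
as the counterexamples in Sec.~\ref{sec:examples} show. That section also shows
that our condition is the weakest possible for constant directions on flat tori.
Sec.~\ref{sec:quantum} draws the consequences for quantum optimization.

\section{Riemannian Gradients and Morse--Bott Functions}\label{sec:basics}

\subsection{Basic Concepts}

As in \citet{MADS}, $M$ is a complete Riemannian manifold of dimension $N$, and
$f:M\to\R$ is a smooth function with compact sublevel sets. We assume that $f$ is
\emph{$\ell$-smooth}, meaning that $\grad f$ is $\ell$-Lipschitz when its values
at nearby points are compared by parallel transport. The Hessian
$\nabla\grad f$ then has operator norm at most $\ell$. Integrating this bound
along $t\mapsto\exp_x(t\xi)$ gives, for every $\xi\in\T_xM$,
\begin{gather}
f(\exp_x\xi)\le f(x)+\langle\grad f(x),\xi\rangle+\tfrac\ell2\|\xi\|^2,
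\label{eq:taylor}\\
\big|\,\|\grad f(\exp_x\xi)\|-\|\grad f(x)\|\,\big|\le\ell\|\xi\|.
\label{eq:lip}
\end{gather}

\subsection{Morse--Bott Functions and the Gradient Inequality}

We also assume that $f$ is \emph{Morse--Bott}: its critical set is a closed
submanifold, possibly with components of different dimensions, whose tangent
spaces are the kernels of the Hessian. A critical point is a \emph{strict saddle}
if the Hessian has a negative eigenvalue there. By the Morse--Bott Lemma
\citep{BH04}, every critical point $z$ is the origin of a coordinate system
$(y_+,y_-,y_0)$ in which
\[
f=f(z)+|y_+|^2-|y_-|^2 .
\]
Hence $z$ is a local minimum or a strict saddle. Moreover, the Euclidean gradient
in these coordinates has squared norm $4|y_+|^2+4|y_-|^2$, so there is $L_z>0$
with
\begin{equation}\label{eq:loja}
|f(x)-f(z)|\le L_z\|\grad f(x)\|^2\qquad\text{for all $x$ near $z$.}
\end{equation}

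\begin{lemma}\label{lem:loja}
Let $K$ be a non-empty sublevel set of $f$. There are a non-empty finite set
$S\subset\R$ and $L>0$ such that $\dist(f(x),S)\le L\|\grad f(x)\|^2$ for all
$x\in K$.
\end{lemma}

\begin{proof}
The critical points in $K$ form a non-empty compact set. Cover it by finitely
many open neighborhoods on which \eqref{eq:loja} holds, and let $S$ consist of
the corresponding values $f(z)$. On the compact remainder of $K$, the function
$f$ is bounded and $\|\grad f\|$ is bounded away from zero.
\end{proof}

\section{The Algorithm and Its Convergence}\label{sec:alg}

Fix an initial point $x_0\in M$ and a step size $0<\eta\le1/\ell$. The algorithm
is the Markov chain $(x_i)$ that moves from $x$ to
\begin{equation}\label{eq:alg}
x^+=\exp_x\!\big(-\eta\langle u,g\rangle u\big),\qquad g=\grad f(x),
\end{equation}
where the unit vector $u\in\T_xM$ is drawn afresh in each step, in one of two
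ways.
\begin{enumerate}[(I)]
\item \emph{Uniform case:} $u$ is uniformly distributed on the unit sphere.
\item \emph{Discrete case:} $u=e_j(x)$ with probability $p_j(x)$, for
$j=1,\dots,k$. The weights $p_j$ are continuous, and $e_j$ is a continuous unit
vector field on $\{p_j>0\}$.
\end{enumerate}
In Case~(II) we impose the following condition throughout this section.

\begin{assumption}[Discrete case]\label{ass}
At no point $x$ are the directions $\{e_j(x):p_j(x)>0\}$ contained in a union
$a^\perp\cup b^\perp$ of two hyperplanes of $\T_xM$.
\end{assumption}

This is the \emph{complement property} from phase retrieval \citep{BCE06}, where
the bound \eqref{eq:moment} below is also familiar. \citet[Assumption~3.1]{MADS}
ask only that the directions still span $\T_xM$ after any one of them is deleted
together with its multiples. The two conditions agree for $N=2$, but theirs is
insufficient for $N=3$ (Ex.~\ref{ex:three}).

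\subsection{Basic Properties}

Put $K=\{f\le f(x_0)\}$ and $g^+=\grad f(x^+)$. We write $\E_x$ and $\Pr_x$ for
the chain started at $x$. Since $\eta\ell\le1$, the bounds \eqref{eq:taylor} and
\eqref{eq:lip} give
\begin{gather}
f(x^+)\le f(x)-\tfrac\eta2\langle u,g\rangle^2,\label{eq:descent}\\
\big|\,\|g^+\|-\|g\|\,\big|\le\eta\ell\,|\langle u,g\rangle|\le\|g\|.
\label{eq:grad}
\end{gather}
In particular, the iterates stay in the compact set $K$. In both cases the
moments of $u$ depend continuously on $x$. (In Case~(II), the $j$-th term of a
moment tends to zero wherever $p_j$ does.)

\begin{lemma}\label{lem:moment}
There is $\delta\in(0,1)$ such that, for all $x\in K$ and $a,b\in\T_xM$,
\begin{equation}\label{eq:moment}
\E_x\big[\langle u,a\rangle^2\langle u,b\rangle^2\big]\ge2\delta\|a\|^2\|b\|^2 .
\end{equation}
Moreover, with $\kappa=\eta\delta/2$,
\begin{equation}\label{eq:good}
{\Pr}_x\big(f(x^+)\le f(x)-\kappa\|g\|^2\big)\ge\delta .
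\end{equation}
\end{lemma}

\begin{proof}
The triples $(x,a,b)$ with $x\in K$ and $\|a\|=\|b\|=1$ form a compact set. On it
the left side of \eqref{eq:moment} is continuous, and it is positive because
$u\notin a^\perp\cup b^\perp$ with positive probability. This proves
\eqref{eq:moment}. The claim \eqref{eq:good} is trivial for $g=0$. Otherwise
$X=\langle u,g\rangle^2/\|g\|^2$ lies in $[0,1]$, so
$2\delta\le\E_xX^2\le\delta+\Pr_x(X\ge\delta)$. Now apply \eqref{eq:descent}.
\end{proof}

\subsection{Passing Saddle Points}

We first find a component of the gradient whose square grows in expectation. In
Case~(I) it is simply the component along an eigenvector of the Hessian with
negative eigenvalue.

\begin{lemma}\label{lem:growth}
Let $z\in K$ be a strict saddle. There are $\gamma>0$ and a smooth function $Y$
on $M$ with $|Y|\le\|\grad f\|$ such that
\begin{equation}\label{eq:growth}
\E_x\big[Y(x^+)^2\big]\ge Y(x)^2+\gamma\|g\|^2
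\qquad\text{for all $x\in K$ near $z$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $H$ be the Hessian at $z$, and let $\Sigma_x=\E_x[uu^\top]$, which is
positive definite by \eqref{eq:moment}. The operator $\Sigma_zH$ is similar to
$\Sigma_z^{1/2}H\Sigma_z^{1/2}$, which has the same signature as $H$. So
$\Sigma_zHv=-\lambda v$ for some unit vector $v$ and some $\lambda>0$. Extend $v$
to a smooth, compactly supported vector field $V$ with $\|V\|\le1$, and put
\[
Y=\langle V,\grad f\rangle,\qquad w=\grad Y(x).
\]
Since $\grad f(z)=0$, we have $\grad Y(z)=Hv$. Hence, as $x\to z$,
\begin{equation}\label{eq:limits}
g\to0,\qquad \|w\|\to\|Hv\|>0,\qquad \Sigma_xw=-\lambda V(x)+o(1).
\end{equation}
Taylor's formula along the step gives, uniformly in $u$,
\[
Y(x^+)=Y(x)-\eta\langle u,g\rangle\langle u,w\rangle+O(\|g\|^2),
\]
and the first two terms on the right are $O(\|g\|)$. We square, take
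expectations, and use \eqref{eq:moment} and \eqref{eq:limits}:
\begin{align*}
\E_x\big[Y(x^+)^2\big]
&=Y(x)^2-2\eta Y(x)\langle\Sigma_xw,g\rangle
+\eta^2\,\E_x\big[\langle u,g\rangle^2\langle u,w\rangle^2\big]+O(\|g\|^3)\\
&\ge(1+2\eta\lambda)\,Y(x)^2+\big(2\delta\eta^2\|Hv\|^2-o(1)\big)\|g\|^2 .
\end{align*}
Thus $\gamma=\delta\eta^2\|Hv\|^2$ works.
\end{proof}

Dividing $Y^2$ by the height above the saddle and truncating gives a bounded
function with uniformly positive drift. As in the criterion of \citet{Foster53},
such a drift cannot last long.

\begin{proposition}\label{prop:escape}
Let $z\in K$ be a strict saddle, and let $U_z$ be an open neighborhood of $z$ in
$K$ on which \eqref{eq:loja} and \eqref{eq:growth} hold. Then the exit time
$\tau$ from $D_z=\{x\in U_z:f(x)>f(z)\}$ satisfies
$\sup_{x\in D_z}\E_x\tau<\infty$.
\end{proposition}

\begin{proof}
We may assume $f(z)=0$. Put $B=4/\kappa$ and $\varepsilon=\gamma/L_z$, and define
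\[
W=\begin{cases}
\min\{Y^2/f,\;B\}&\text{where }f>0,\\
(B+\varepsilon)/\delta&\text{where }f\le0.
\end{cases}
\]
Then $0\le W\le(B+\varepsilon)/\delta$. We claim that
\begin{equation}\label{eq:drift}
\E_xW(x^+)\ge W(x)+\varepsilon\qquad\text{for all }x\in D_z .
\end{equation}

If $f(x)\le\kappa\|g\|^2$, then by \eqref{eq:good} we have $f(x^+)\le0$ with
probability at least $\delta$. Hence
$\E_xW(x^+)\ge B+\varepsilon\ge W(x)+\varepsilon$.

If $f(x)>\kappa\|g\|^2$, then $Y(x^+)^2\le\|g^+\|^2\le4\|g\|^2\le Bf(x)$ by
\eqref{eq:grad}. Since also $f(x^+)\le f(x)$, we get
$W(x^+)\ge Y(x^+)^2/f(x)$, whatever the sign of $f(x^+)$. So \eqref{eq:growth}
and \eqref{eq:loja} give
\[
\E_xW(x^+)\ge\frac{Y(x)^2}{f(x)}+\gamma\,\frac{\|g\|^2}{f(x)}
\ge W(x)+\varepsilon .
\]

This proves \eqref{eq:drift}. Summing it over the steps before $\min\{\tau,n\}$
yields $\varepsilon\,\E_x\min\{\tau,n\}\le(B+\varepsilon)/\delta$. Now let
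$n\to\infty$.
\end{proof}

\subsection{Almost Sure Convergence}

The next proof is \L{}ojasiewicz's length argument, taken in expectation and over
all critical values at once.

\begin{proposition}\label{prop:length}
We have $\E\sum_i\|\grad f(x_i)\|<\infty$. Consequently, $(x_i)$ converges almost
surely to a critical point.
\end{proposition}

\begin{proof}
With $S$ and $L$ from Lem.~\ref{lem:loja}, let
\[
\Phi(x)=\int_{\min f}^{f(x)}\frac{dt}{\sqrt{\dist(t,S)}}\ \ge 0 .
\]
The integral is finite because $S$ is finite, and $\Phi(x^+)\le\Phi(x)$ by
\eqref{eq:descent}. For $x\in K$ and $t\in[f(x)-\kappa\|g\|^2,f(x)]$ we have
$\dist(t,S)\le(L+\kappa)\|g\|^2$. Therefore \eqref{eq:good} gives
\[
\Phi(x)-\E_x\Phi(x^+)\ge\frac{\delta\kappa}{\sqrt{L+\kappa}}\,\|g\| .
\]
Summing over all steps proves the first claim. As $d(x,x^+)\le\eta\|g\|$, the
sequence $(x_i)$ is almost surely Cauchy, and the gradient vanishes at its limit.
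\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $f$ be an $\ell$-smooth Morse--Bott function with compact sublevel sets on a
complete Riemannian manifold. Let $x_0$ be any non-critical point, and let
$0<\eta\le1/\ell$.
\begin{enumerate}[(i)]
\item In Case~(I), the iterates converge almost surely to a single local minimum.
\item In Case~(II), under Assumption~\ref{ass}, the same holds for $\eta<1/\ell$.
For $\eta=1/\ell$, almost surely they either converge to a single local minimum
or land exactly on a strict saddle after finitely many steps.
\end{enumerate}
\end{theorem}

\begin{proof}
Cover the strict saddles in $K$ by countably many of the sets $U_z$. By
Prop.~\ref{prop:length}, Prop.~\ref{prop:escape} and the Markov property, almost
surely $(x_i)$ converges to a critical point $x_\infty$ and no tail of $(x_i)$
lies in one of the corresponding sets $D_z$.

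Suppose that, on this event, $x_\infty$ is not a local minimum. Then it is a
strict saddle and lies in one of the chosen $U_z$. By \eqref{eq:loja},
$f(x_\infty)=f(z)$. A tail of $(x_i)$ lies in $U_z$ but not in $D_z$, and
$f(x_i)$ decreases to $f(z)$. Hence $f(x_i)=f(z)$ for all large $i$. By
\eqref{eq:descent} the iterates then no longer move, so they reach $x_\infty$
after finitely many steps. This proves the last assertion of the theorem.

Critical points are fixed by \eqref{eq:alg}, and $x_0$ is not critical. So it
remains to rule out a step from a non-critical point $x$ to a strict saddle
$x^+$. By \eqref{eq:grad}, the conditions $g\ne0$ and $g^+=0$ force
\[
\eta=1/\ell\qquad\text{and}\qquad u=\pm g/\|g\| .
\]
This proves~(ii). It also proves~(i) for $N\ge2$, where these two directions have
probability zero. For $N=1$, a strict saddle is a local maximum. But $x^+$ cannot
be one, because $\frac{d}{dt}f(\exp_x(-tg))\le-(1-\ell t)\|g\|^2<0$ for
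$0\le t<\eta$.
\end{proof}

\begin{remark}
The only property of $u$ used in Prop.~\ref{prop:length} is \eqref{eq:good}. Its
proof needs \eqref{eq:moment} only for $a=b$, which holds as soon as the
directions span every tangent space. Thus almost sure convergence to a single
\emph{critical} point does hold under the original assumption of \citet{MADS},
for all $0<\eta\le1/\ell$.
\end{remark}

\section{Counterexamples in Low Dimensions}\label{sec:examples}

We now show that both restrictions in Thm.~\ref{thm:main}(ii) are needed. The
first obstruction is related to the block-diagonal Hessians that \citet{CLL23}
have to exclude for coordinate descent; see also \citet[Sec.~3.4]{CLL25}.

\begin{proposition}\label{prop:trap}
Let $N\ge2$, and let $e_1,\dots,e_k\in\R^N$ be unit vectors in a union
$a^\perp\cup b^\perp$ of two hyperplanes. Then there are a flat torus
$\R^N/\Lambda$, a Morse--Bott function on it and a non-critical initial point
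from which the algorithm with these constant directions never converges to a
local minimum, whatever the weights and the step size.
\end{proposition}

\begin{proof}
If $a$ and $b$ are parallel, we may replace $b$ by any non-zero vector. So assume
that they are independent. Extend $t_1=\langle a,x\rangle$ and
$t_2=\langle b,x\rangle$ to linear coordinates $t_1,\dots,t_N$, and let $\Lambda$
be the lattice on which all $t_j$ lie in $2\pi\mathbb Z$. The function
$f=\cos t_2-\cos t_1$ is Morse--Bott on $\R^N/\Lambda$, and all its local minima
have value $-2$.

Start at a point with $t_1=1$ and $t_2=0$. On the set $\{t_2=0\}$ the gradient is
$(\sin t_1)\,a$. There, a direction in $a^\perp$ produces no movement, and a
direction in $b^\perp$ does not change $t_2$. Hence $t_2=0$ and $f\ge0$ along the
entire trajectory.
\end{proof}

\begin{example}\label{ex:three}
Any three of the four vectors $(1,0,\pm1)/\sqrt2$ and $(0,1,\pm1)/\sqrt2$ form a
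basis of $\R^3$. With equal weights they therefore satisfy Assumption~3.1 of
\citet{MADS}. But they lie in two coordinate planes, so Prop.~\ref{prop:trap}
refutes the discrete case of the original theorem. The gap is in Lem.~3.9 there.
At a point of the stable subspace of the model saddle, every direction without an
unstable component leaves the angle at zero, even if it is neither orthogonal to
the gradient nor collinear with the point.
\end{example}

\begin{example}\label{ex:endpoint}
On the cylinder $\R\times(\R/2\pi\mathbb Z)$, the function
$f=t_1^2/2+\cos t_2$ is Morse and $1$-smooth, with compact sublevel sets. The
directions $(1,0)$, $(0,1)$ and $(1,1)/\sqrt2$ with equal weights satisfy both
Assumption~\ref{ass} and the original assumption. For $\eta=1$ and $x_0=(1,0)$,
the first step lands on the strict saddle $(0,0)$ with probability $1/3$.
\end{example}

\section{Application: Ground-State Optimization}\label{sec:quantum}

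For a Hermitian matrix $A$ and a density matrix $\rho$, consider
$J(U)=\tr(AU\rho U^*)$ on $\mathrm{SU}(d)$ with the Hilbert--Schmidt metric. This
function is Morse--Bott, and all its local minima are global
\citep[Cor.~1.5 and Rmk.~1.6]{DKV83}. By compactness it is $\ell$-smooth for some
$\ell$.

Fix a traceless Hermitian matrix $G$ of norm one. Following \citet{MADS}, we use
the directions $u=iQGQ^*U$, with $Q$ drawn uniformly from a \emph{unitary
$t$-design}. This is a finite subset of $\mathrm U(d)$ that reproduces the Haar
average of every polynomial of bidegree $(t,t)$ in $Q$ and $\bar Q$.

\begin{corollary}
For a unitary $4$-design, a step size $0<\eta<1/\ell$ and any non-critical
initial point, the algorithm converges almost surely to a global minimum of $J$.
\end{corollary}

\begin{proof}
Let $a,b$ be non-zero traceless Hermitian matrices. Since $\mathfrak{su}(d)$ is
simple, the conjugates of $G$ span all traceless Hermitian matrices. So
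$\tr(aQGQ^*)$ and $\tr(bQGQ^*)$ are non-zero real analytic functions on the
connected group $\mathrm U(d)$, and hence so is their product. The square of the
product has bidegree $(4,4)$ and positive Haar average. It is therefore non-zero
at some element of the design. This is Assumption~\ref{ass}, and
Thm.~\ref{thm:main} applies.
\end{proof}

\begin{remark}
\citet{MADS} state this conclusion for $2$-designs. If every non-critical initial
point is allowed, it fails even for the two-qubit Clifford group, which is a
$3$-design \citep{Webb16}. Take
\[
G=\tfrac12\sigma_z\otimes I,\qquad A=\sigma_z\otimes I+I\otimes\sigma_z,\qquad
\rho=|{+}\rangle\langle{+}|\otimes|0\rangle\langle0|,\qquad U_0=I .
\]
The directions are $\pm\frac i2(P_1\otimes P_2)U$ with
$P_1,P_2\in\{I,\sigma_x,\sigma_y,\sigma_z\}$. Suppose that the current state has
the form $\omega\otimes|0\rangle\langle0|$. Its commutator with $A$ is
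$[\omega,\sigma_z]\otimes|0\rangle\langle0|$, so the directional derivative
vanishes if $P_2\in\{\sigma_x,\sigma_y\}$. If $P_2\in\{I,\sigma_z\}$, the step
preserves the form of the state. Hence $J\ge0$ along the trajectory, although
$U_0$ is not critical and $\min J=-2$.
\end{remark}

\section{Conclusion and Outlook}

Almost sure convergence to a local minimum follows from the one-step behavior of
two explicit functions, $W$ and $\Phi$. The argument treats uniform and discrete
directions together. It also bounds the expected time to pass a saddle, in every
dimension and uniformly in the starting point. The constants are not optimized,
and they deteriorate as the dimension grows. Finally, the counterexamples start
from special points. They leave open when the weaker condition of \citet{MADS}
suffices for almost every initial point, as spanning does for coordinate descent
with non-degenerate saddles \citep{CLL25}.

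\end{document}
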